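# Decidable and Optimal Supervisory Control of Quantum Discrete Event Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qiu's supervisory control theorem for quantum discrete event systems (QDES) tells when one fully observing supervisor can make a plant generate the prefix closure of a specification. The plant is a one-way quantum finite automaton together with classical states (1QFAC). The accompanying algorithm needs a second 1QFAC for the prefix closure, and such an automaton need not exist. We remove this requirement. For a plant and a specification given by 1QFAC with algebraic entries, and any number of partially observing supervisors combined by minimum, we prove that the existence of supervisors is decidable. We also give an exact formula for the least uniform error that supervisors can achieve. If the plant is prefix-closed and each supervisor observes the events it controls, then this error and optimal supervisors are computable. In that case they also have a fully polynomial additive approximation scheme, for rational entries, fixed quantum dimension and a fixed number of supervisors. If either of the two assumptions is dropped, comparing the error with a threshold is undecidable. Finally, under the hypotheses of Qiu's algorithm, with $k$ classical and $n$ quantum basis states, we reduce the arithmetic cost from $O(|\Sigma|k^{12}n^{12})$ to $O(|\Sigma|k^2n^9)$. The length of the strings to be tested drops from $O(k^4n^4)$ to $O(k^2n^4)$, which is optimal.

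## 1 Introduction

In the supervisory control theory of Ramadge and Wonham [2], a discrete event system (DES) generates strings of events, and a supervisor disables some events to obtain a prescribed language. Controllability characterizes the languages that can be obtained. Partial observation leads to observability [3], and several supervisors lead to coobservability [4]. Cao and Ying [5] carried these conditions over to fuzzy languages. For probabilistic DES, Pantelic and Lawford [6] studied the closest achievable behavior when the specification cannot be met.

Qiu [1] introduced *quantum DES* (QDES). The plant is a 1QFAC $\mathcal M$ [7], and its behavior is its acceptance probability $L_{\mathcal M}$. The main theorem of [1] concerns a specification $\mathcal K$ generated by a 1QFAC, with prefix closure $F=pr(\mathcal K)\le L_{\mathcal M}$ and $F(\epsilon)=1$. It says that a fully observing supervisor achieving $F$ exists exactly when

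$$\min\{F(s),L_{\mathcal M}(s\sigma)\}\le F(s\sigma)\quad\text{for all strings } s \text{ and uncontrollable events }\sigma. \tag{1}$$

A polynomial-time test for (1) is given there under the further hypothesis that a 1QFAC generating $F$ itself is supplied. Partial observation and decentralized control are left for future work. We know of no later improvement of these results.

The further hypothesis is a real restriction. The function $F$ is a supremum over infinitely many continuations, and even for a one-qubit specification it may be generated by no 1QFAC (Example 1). Moreover, (1) does not say how well one can do when it fails. The purpose of this paper is to close these gaps and to sharpen the test.

1. For any number of partially observing supervisors, combined by minimum, we give a formula for the least uniform distance $\eta$ between $F$ and a closed-loop behavior, and supervisors that attain it (Theorem 1). The theorem of [1] is the criterion for $\eta=0$ with one fully observing supervisor.
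2. Whether $\eta=0$ is decidable from 1QFAC for the plant and for $\mathcal K$ with algebraic entries (Theorem 2).
3. If the plant is prefix-closed and each supervisor observes the events it controls, then $\eta$ is computable. For rational entries, fixed quantum dimension and a fixed number of supervisors, it can then be approximated within $\gamma$ in time polynomial in the input size and $1/\gamma$ (Theorem 3).
4. Under the hypotheses of the algorithm of [1], condition (1) can be tested with $O(|\Sigma|k^2n^9)$ arithmetic operations instead of $O(|\Sigma|k^{12}n^{12})$. We also determine the worst-case length of a shortest violation up to a constant factor (Theorems 4 and 5).
5. The problem in item 2 is $\Pi_2^p$-hard even for one qubit, and neither assumption for computability in item 3 can be dropped (Theorems 6 and 7).

The decidability proofs follow the compact-group approach of Blondel, Jeandel, Koiran and Portier [8], and use the algorithm of Derksen, Jeandel and Koiran [9]; see also [10]. Bertoni, Choffrut and D'Alessandro [11] applied that approach to inputs restricted to a language. Our approximation scheme combines Barvinok's idea of estimating maxima on compact groups by moments [12] with the rounding used for subset sum [13]. Li and Ying [14] simulated counter machines by quantum automata using exact subspace tests. Our simulation has to work with strict inequalities only.

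Section 2 recalls 1QFAC and describes their reachable sets. Section 3 formulates the control problem. Section 4 proves the supervisory control theorem and gives an example. Section 5 contains the algorithms and the lower bounds, and Section 6 concludes.

## 2 One-way Quantum Finite Automata and Their Reachable Sets

### 2.1 Notation and definition of 1QFAC

The empty string is $\epsilon$, and $p\preceq s$ means that $p$ is a prefix of $s$. We put $x^+=\max\{x,0\}$ and $\min\emptyset=+\infty$. Distances between matrices are taken in the Frobenius norm.

A *1QFAC* $\mathcal M$ over $\Sigma$ has a deterministic finite automaton with $k_{\mathcal M}$ classical states and a unit vector $\psi_0\in\mathbb C^{n_{\mathcal M}}$. Each transition carries a unitary matrix, and each classical state $q$ carries an orthogonal projector $P_q$. Let $\mu(s)$ be the classical state reached by $s$. Let $v(s)$ be the product of the unitaries met on the way, with later ones on the left. Then

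$$L_{\mathcal M}(s)=\|P_{\mu(s)}v(s)\psi_0\|^2 .$$

In algorithmic statements all entries are algebraic numbers. We call the data *rational* if all entries lie in $\mathbb Q(\mathrm i)$.

A *quantum language* is a function $f:\Sigma^*\to[0,1]$. Its prefix closure is $pr(f)(s)=\sup_t f(st)$. It is *prefix-closed* if $f=pr(f)$, that is, if $f(s\sigma)\le f(s)$ always holds.

A set or function is *effectively semialgebraic* if we can compute a first-order definition of it over the real field with real algebraic constants. By the Tarski–Seidenberg theorem, sentences about such objects are decidable. In particular, the maximum of a continuous effectively semialgebraic function on a nonempty compact effectively semialgebraic set is a computable algebraic number.

### 2.2 Graphs labelled by unitary matrices

**Fact 1** ([9], with [8, Theorem 3.1]). Given finitely many unitary matrices with algebraic entries, the Euclidean closure of the group they generate is effectively semialgebraic.

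Indeed, after the embedding $U(d)\subset O(2d)$, this closure is the set of real points of the Zariski closure, which [9] computes.

Consider a finite directed graph in which each edge $e$ has a label $U_e\in U(d)$. A path $e_1\cdots e_l$ has label $U_{e_l}\cdots U_{e_1}$. Let $W_{pq}$ be the closure of the set of labels of paths from $p$ to $q$.

In each strongly connected component $C$ choose a root $r$. For $q\in C$ let $a_q$ be the label of a shortest path from $r$ to $q$, so that $a_r=I$. For an edge $e:p\to q$ inside $C$ put $g_e=a_q^{-1}U_ea_p$. Let $G_C$ be the closure of the group generated by these $g_e$. The next lemma is a standard spanning-tree argument; compare [11].

**Lemma 1.** *Let $q\in C$. If $p\in C$, then $W_{pq}=a_qG_Ca_p^{-1}$. If $p\notin C$, then*

$$W_{pq}=\bigcup_{e:\,p'\to q',\ p'\notin C,\ q'\in C}W_{q'q}\,U_e\,W_{pp'} . \tag{2}$$

*For algebraic labels, every $W_{pq}$ is effectively semialgebraic.*

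**Proof.** The closed monoid $W_{rr}$ is a group, because the inverse of a unitary matrix is a limit of its positive powers. For $q\in C$ let $b_q$ be the label of a path from $q$ to $r$. For $e:p\to q$ inside $C$ we have $g_e=(b_qa_q)^{-1}(b_qU_ea_p)\in W_{rr}$. Thus $G_C\subseteq W_{rr}$.

A path $e_1\cdots e_l$ between $p,q\in C$ stays in $C$ and has label $a_qg_{e_l}\cdots g_{e_1}a_p^{-1}$. Hence $W_{pq}\subseteq a_qG_Ca_p^{-1}$, and in particular $W_{rr}=G_C$. Conversely,

$$a_qG_Ca_p^{-1}=a_qG_C(b_pa_p)a_p^{-1}=a_qW_{rr}b_p\subseteq W_{pq}.$$

A path from outside $C$ to $q$ enters $C$ exactly once. In a compact group, closure commutes with finite unions and products, so (2) follows. The last assertion follows from Fact 1 by induction over the components in topological order. ∎

**Lemma 2.** *Fix $d$. Given a graph with rational labels in $U(d)$ and a rational $\gamma\in(0,1)$, one can compute a finite set within Hausdorff distance $\gamma$ of each nonempty $W_{pq}$, in time polynomial in the input size and $1/\gamma$.*

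**Proof.** Let $1/\delta\ge3$ be an integer. Let $\Gamma$ be the grid of $d\times d$ matrices whose real and imaginary coordinates lie in $[-1,1]\cap\frac\delta d\mathbb Z$. It has $(2d/\delta+1)^{2d^2}$ points, and every point of the cube $[-1,1]^{2d^2}$ is within $\delta$ of it.

We first approximate $G=G_C$. Let $\nu$ be its Haar probability measure. Some $\delta$-ball centered in $\Gamma$ has measure at least $1/|\Gamma|$. By invariance, so does every $2\delta$-ball centered in $G$. Put $x=\delta^2/d^2$ and $l=\lceil x^{-1}\log_2|\Gamma|\rceil$. For $V\in\Gamma$ let

$$m_V=\int_G\Big(1-\frac{\|U-V\|^2}{9d^2}\Big)^{l}\,d\nu(U).$$

The expression in parentheses lies in $[0,1]$. If $\operatorname{dist}(V,G)\le\delta$, then $m_V\ge(1-x)^l/|\Gamma|$. If $\operatorname{dist}(V,G)\ge6\delta$, then

$$m_V\le(1-4x)^l\le(1-x)^le^{-3xl}<(1-x)^l/|\Gamma| .$$

So the set $\{V\in\Gamma:m_V\ge(1-x)^l/|\Gamma|\}$ is within Hausdorff distance $6\delta$ of $G$.

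The numbers $m_V$ can be computed exactly. Let $\mathcal P$ be the space of real polynomials of degree at most $2l$ in the $2d^2$ coordinates. The group $G$ acts on $\mathcal P$ by $(gf)(U)=f(g^{-1}U)$ and preserves some inner product. The orthogonal complement of $\sum_e(g_e-1)\mathcal P$ is the common fixed space of the $g_e$, which is the space $\mathcal P^G$ of invariants. Thus

$$\mathcal P=\mathcal P^G\oplus\sum_e(g_e-1)\mathcal P .$$

Integration over $G$ equals evaluation at $I$ on the first summand and vanishes on the second. For fixed $d$, the matrices of the $g_e$ on $\mathcal P$ have polynomial dimension and polynomial bit size. Rational linear algebra therefore gives $m_V$ in polynomial time.

Now evaluate the formulas of Lemma 1 in topological order, using these approximations. After each use of (2), clip all coordinates to $[-1,1]$ and round to $\Gamma$. Every stored set then has at most $|\Gamma|$ points.

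If two matrices approximate unitaries with errors $\alpha$ and $\beta\le1$, their product has error at most $\beta+2\alpha$. Clipping does not increase the error, and rounding adds at most $\delta$. So each component adds at most $13\delta$. It suffices to take $1/\delta=\lceil13N/\gamma\rceil$, where $N$ is the number of vertices. ∎

### 2.3 Joint values of quantum languages

A *finite-state relation* $R\subseteq(\Sigma^*)^r$ is one accepted by a nondeterministic finite automaton with edge labels in $(\Sigma\cup\{\epsilon\})^r$.

**Proposition 1.** *Let each of $f_1,\dots,f_r$ have the form $L_{\mathcal A}$ or $pr(L_{\mathcal A})$ for a given 1QFAC $\mathcal A$. Let $R$ be a given nonempty finite-state relation, and let $Z$ be the closure of*

$$\{(f_1(s_1),\dots,f_r(s_r)):(s_1,\dots,s_r)\in R\}.$$

*Then $Z$ is effectively semialgebraic. If the 1QFAC are rational, and $r$ and their quantum dimensions are fixed, then a finite set within Hausdorff distance $\gamma$ of $Z$ is computable in time polynomial in the input size and $1/\gamma$.*

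**Proof.** Each $f_j$ can be written as $f_j(s)=\varphi_{\mu(s)}(v(s))$, where

$$\varphi_q(U)=\|P_qU\psi_0\|^2\qquad\text{or}\qquad\varphi_q(U)=\max\{\|P_{q'}VU\psi_0\|^2:\ q'\text{ a state},\ V\in W_{qq'}\}.$$

Here $W_{qq'}$ refers to the transition graph of the 1QFAC in question. These functions are $2$-Lipschitz on the unitary group. They are effectively semialgebraic by Lemma 1.

Form the product of the automaton for $R$ with the $r$ transition graphs. Label each edge by the block-diagonal sum of the $r$ unitaries applied, using $I$ on a tape that reads $\epsilon$. By compactness, $Z$ is the union, over the initial vertices $p$ and the accepting vertices $q$ of the product, of the images of $W_{pq}$ under the corresponding tuples of functions $\varphi$. Lemma 1 gives the first assertion.

For the second assertion, the product has polynomial size and labels of fixed dimension. Replace all sets $W$ by the approximations of Lemma 2. The polynomial $\|PVU\psi_0\|^2$ is Lipschitz, with an absolute constant, for $U,V$ within distance $1$ of the unitary group. So accuracy proportional to $\gamma$ suffices. ∎

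## 3 Quantum Discrete Event Systems with Several Supervisors

A *plant* is a 1QFAC $\mathcal M$ with $L_{\mathcal M}(\epsilon)=1$. As in [1], $L_{\mathcal M}$ need not be prefix-closed.

There are $m$ supervisors. The $i$th controls $\Sigma_{c,i}\subseteq\Sigma$ and observes $\Sigma_{o,i}\subseteq\Sigma$. Let $\pi_i$ erase the events outside $\Sigma_{o,i}$. The $i$th supervisor is a map

$$\mathcal S_i:\Sigma_{o,i}^*\to[0,1]^{\Sigma_{c,i}} .$$

For a string $s$, let $J(s)$ be the set of those $i$ for which $s$ contains an event of $\Sigma_{c,i}$. The uncontrollable events form the set $\Sigma_{uc}=\{\sigma:J(\sigma)=\emptyset\}$. The closed loop of $\mathcal S=(\mathcal S_1,\dots,\mathcal S_m)$ is defined by $L_{\mathcal S/\mathcal M}(\epsilon)=1$ and

$$L_{\mathcal S/\mathcal M}(s\sigma)=\min\Big\{L_{\mathcal S/\mathcal M}(s),\ L_{\mathcal M}(s\sigma),\ \min_{i\in J(\sigma)}\mathcal S_i(\pi_is)(\sigma)\Big\}. \tag{3}$$

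For $m=1$ and $\Sigma_{o,1}=\Sigma$ these are exactly the closed loops of [1]. An admissible supervisor there gives each uncontrollable event a value at least $L_{\mathcal M}(s\sigma)$, which does not affect the minimum.

Given a specification $\mathcal K$, we always write $F=pr(\mathcal K)$. The *error* of $\mathcal S$ is $\sup_s|L_{\mathcal S/\mathcal M}(s)-F(s)|$. The *least error* $\eta$ is the infimum of the errors of all families $\mathcal S$.

## 4 Supervisory Control of QDES

### 4.1 A quantitative supervisory control theorem

Define

$$\mathcal S_i^*(o)(\sigma)=\sup\{F(t\sigma):\pi_it=o\},\qquad \Lambda(s)=\min_{p\preceq s}L_{\mathcal M}(p),$$

$$E(s)=\min\{\mathcal S^*_i(\pi_ip)(\sigma):\ p\sigma\preceq s,\ i\in J(\sigma)\}.$$

**Theorem 1.** *For every plant $\mathcal M$ and every quantum language $\mathcal K$,*

$$\eta=\max\Big\{\sup_s\big(F(s)-L_{\mathcal M}(s)\big),\ \ \sup_s\min\Big\{\Lambda(s)-F(s),\ \frac{E(s)-F(s)}2\Big\}\Big\}. \tag{4}$$

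*The supervisors $(\mathcal S_i^*-\eta)^+$ have error exactly $\eta$. Supervisors with $L_{\mathcal S/\mathcal M}=F$ exist if and only if $F(\epsilon)=1$, $F\le L_{\mathcal M}$, and*

$$\min\Big\{F(s),\ L_{\mathcal M}(s\sigma),\ \min_{i\in J(\sigma)}F(s_i\sigma)\Big\}\le F(s\sigma) \tag{5}$$

*for all $\sigma\in\Sigma$ and all strings $s$ and $s_i$ with $\pi_is_i=\pi_is$ for $i\in J(\sigma)$.*

**Proof.** Call the right side of (4) $\eta'$. Taking $s=\epsilon$ shows that $\eta'\ge1-F(\epsilon)\ge0$. By (3), $L_{\mathcal S/\mathcal M}(s)$ is the minimum of $\Lambda(s)$ and of all $\mathcal S_i(\pi_ip)(\sigma)$ with $p\sigma\preceq s$ and $i\in J(\sigma)$.

Suppose that $\mathcal S$ has error $\beta$. Then $F-\beta\le L_{\mathcal S/\mathcal M}\le L_{\mathcal M}$. For $i\in J(\sigma)$ and every $t$,

$$\mathcal S_i(\pi_it)(\sigma)\ge L_{\mathcal S/\mathcal M}(t\sigma)\ge F(t\sigma)-\beta .$$

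So $\mathcal S_i\ge\mathcal S_i^*-\beta$, and hence $F+\beta\ge L_{\mathcal S/\mathcal M}\ge\min\{\Lambda,E-\beta\}$. At every string, therefore, $\Lambda-F\le\beta$ or $E-F\le2\beta$. This proves $\eta'\le\beta$.

Conversely, the supervisors $(\mathcal S_i^*-\eta')^+$ have closed loop $\min\{\Lambda,(E-\eta')^+\}$. Since $F$ is prefix-closed, $E\ge F$ and $\Lambda\ge F-\eta'$. So the closed loop is at least $F-\eta'$. At every string, $\Lambda\le F+\eta'$ or $E-\eta'\le F+\eta'$. So the closed loop is at most $F+\eta'$. This proves (4) and the attainment of $\eta$.

It follows that $F$ is achievable exactly when $L_{\mathcal S^*/\mathcal M}=F$. By (3), this means that $F(\epsilon)=1$ and

$$F(s\sigma)=\min\Big\{F(s),\ L_{\mathcal M}(s\sigma),\ \min_{i\in J(\sigma)}\mathcal S^*_i(\pi_is)(\sigma)\Big\}$$

for all $s,\sigma$. Here "$\le$" is equivalent to $F(s\sigma)\le L_{\mathcal M}(s\sigma)$. The inequality "$\ge$" is equivalent to (5), because a finite minimum of suprema over independent variables is the supremum of the minima. ∎

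**Remark 1.** For one fully observing supervisor, (5) reduces to (1). In general it is the graded form of controllability and coobservability; compare [4, 5]. Shifting an extremal solution by half the gap is a familiar device in minimax algebra [16].

### 4.2 An example

From now on $\theta$ is the angle with $\cos\theta=3/5$ and $\sin\theta=4/5$. The ratio $\theta/\pi$ is irrational, since $(3+4\mathrm i)/5$ is not an algebraic integer.

**Example 1.** Let $\Sigma=\{a,b,c,u\}$. One qubit, rotated by $\theta$ on each $a$, generates the specification with

$$\mathcal K(a^jub)=\cos^2j\theta,\qquad \mathcal K(a^juc)=\sin^2j\theta,$$

and $\mathcal K=0$ elsewhere. Then $F(a^j)=1$ and $F(a^ju)=\frac12(1+|\cos2j\theta|)$.

No 1QFAC generates $F$. Otherwise $F(a^ju)$ would be a linear recurrent sequence, because a 1QFAC acts linearly on its classical state and density matrix. Then $|\cos2j\theta|$ would be linear recurrent too. By density we would get a nontrivial finite relation $\sum_lc_l|\cos(x+2l\theta)|=0$ for all real $x$. This is impossible, as the summands fail to be differentiable on pairwise disjoint nonempty sets. So the algorithm of [1] does not apply.

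Take one fully observing supervisor with $\Sigma_{uc}=\{u\}$. Let $L_{\mathcal M}$ be the indicator of the prefixes of $a^*u\{b,c\}$. Only the strings $a^ju$ with $j\ge1$ give positive terms in (4). These terms are $\frac14(1-|\cos2j\theta|)$, so $\eta=1/4$.

## 5 Decidability of the Control Conditions

### 5.1 Exact and optimal supervisors

**Theorem 2.** *Given a plant $\mathcal M$ and a 1QFAC generating $\mathcal K$, both with algebraic entries, and any alphabets $\Sigma_{c,i},\Sigma_{o,i}$, it is decidable whether supervisors with $L_{\mathcal S/\mathcal M}=pr(\mathcal K)$ exist. If they do, then $\mathcal S^*$ is such a family, and each $\mathcal S_i^*(o)(\sigma)$ is an algebraic number computable from $o$ and $\sigma$.*

**Proof.** Fix $\sigma$. The tuples $(s,s\sigma,s\sigma,(s_i\sigma)_{i\in J(\sigma)})$ with $\pi_is_i=\pi_is$ form a finite-state relation. Its automaton reads each letter of $s$ on the first three tapes and on the tapes of the supervisors that observe it. It may read letters outside $\Sigma_{o,i}$ on the tape of supervisor $i$ alone. Its last move reads $\sigma$ on all tapes but the first.

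Inequality (5) is a closed semialgebraic condition on the values of $F$ and $L_{\mathcal M}$ at such a tuple. It therefore holds for all tuples if and only if it holds on the set $Z$ of Proposition 1, and this is decidable. The conditions $F\le L_{\mathcal M}$ and $F(\epsilon)=1$ are decided in the same way. Now apply Theorem 1.

Finally, $\mathcal S_i^*(o)(\sigma)=\max Z$ for $r=1$, $f_1=F$ and $R=\pi_i^{-1}(o)\sigma$. ∎

**Theorem 3.** *In the setting of Theorem 2, assume that $L_{\mathcal M}$ is prefix-closed and that $\Sigma_{c,i}\subseteq\Sigma_{o,i}$ for all $i$.*

*(a) The least error $\eta$ and the values of the optimal supervisors $(\mathcal S_i^*-\eta)^+$ are computable algebraic numbers.*

*(b) Let the automata be rational, and fix $m$ and the quantum dimensions. Then $\eta$ can be computed within $\gamma$ in time polynomial in the input size and $1/\gamma$. There are also supervisors with error at most $\eta+\gamma$ whose values at an observation $o$ are computable in time polynomial in the input size, $|o|$ and $1/\gamma$.*

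**Proof.** The first assumption gives $\Lambda=L_{\mathcal M}$. We use the second to remove the minimum over prefixes from $E$.

Let $\sigma,\sigma'\in\Sigma_{c,i}$ and $p'\sigma'\preceq p$. Since supervisor $i$ observes $\sigma'$, every $t$ with $\pi_it=\pi_ip$ has a prefix $t'\sigma'$ with $\pi_it'=\pi_ip'$. As $F(t\sigma)\le F(t'\sigma')$, we get

$$\mathcal S_i^*(\pi_ip)(\sigma)\le\mathcal S_i^*(\pi_ip')(\sigma').$$

So only the last event controlled by $i$ matters. For $i\in J(s)$, let $s^{(i)}=p\sigma$ be the longest prefix of $s$ ending in $\Sigma_{c,i}$. Each string with the same observation as $s^{(i)}$ extends some $t\sigma$ with $\pi_it=\pi_ip$. Hence

$$E(s)=\min_{i\in J(s)}\ \sup\{F(t_i):\pi_it_i=\pi_is^{(i)}\}.$$

For $J\subseteq\{1,\dots,m\}$, let $R_J$ consist of the tuples $(s,s,(t_i)_{i\in J})$ with $J(s)=J$ and $\pi_it_i=\pi_is^{(i)}$. This relation is accepted by the following automaton. Its states are the sets $A\subseteq J$, with $J$ initial and $\emptyset$ accepting. It may read a letter $\sigma$ of $s$ only if $J(\sigma)\subseteq A$. It then copies $\sigma$ to the tapes $i\in A$ that observe it, and may delete any subset of $J(\sigma)$ from $A$. Letters outside $\Sigma_{o,i}$ may be read freely on tape $i$.

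The second supremum in (4) is thus the maximum over the nonempty $R_J$ of

$$\sup_{R_J}\ \min\Big\{L_{\mathcal M}(s)-F(s),\ \tfrac12\min_{i\in J}\big(F(t_i)-F(s)\big)\Big\}.$$

This is the maximum of a continuous piecewise linear function on a set $Z$ as in Proposition 1, with $r\le m+2$. The same is true of the first supremum in (4) and of $\mathcal S_i^*(o)(\sigma)$. This proves (a) and the approximation of $\eta$.

For the last claim, approximate $(\mathcal S_i^*(o)(\sigma)-\eta)^+$ within $\gamma$ and clip the result to $[0,1]$. The automaton for $\pi_i^{-1}(o)\sigma$ has $O(|o|+1)$ states. By (3), the closed loop changes by at most $\gamma$. ∎

### 5.2 A faster test and the optimal length of test strings

We now adopt the hypotheses of the algorithm of [1]:

**(H)** $F=L_{\mathcal H}$ for a given 1QFAC $\mathcal H$, this language is prefix-closed, and $L_{\mathcal H}\le L_{\mathcal M}$.

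The proof in [1] shows that it suffices to test (1) on strings of length at most $2k_{\mathcal H}^2n_{\mathcal H}^2(k_{\mathcal H}^2n_{\mathcal H}^2+k_{\mathcal M}^2n_{\mathcal M}^2)$. Its running time is cubic in this number. Put

$$B=k_{\mathcal H}n_{\mathcal H}^2\big(n_{\mathcal H}^2+k_{\mathcal M}n_{\mathcal M}^2\big),\qquad n=\max\{n_{\mathcal H},n_{\mathcal M}\}.$$

**Theorem 4.** *Assume (H). If (1) fails, then it fails for some $s$ with $|s|<B$. Condition (1) can be decided deterministically with $O(|\Sigma|\,k_{\mathcal H}k_{\mathcal M}\,n^9)$ arithmetic operations. For rational automata the algorithm has polynomial bit complexity.*

**Proof.** We start from the quadratic identity of [1], in factored form. Let

$$\Phi(s)=\sum_{\sigma\in\Sigma_{uc}}\big(L_{\mathcal H}(s)-L_{\mathcal H}(s\sigma)\big)\big(L_{\mathcal M}(s\sigma)-L_{\mathcal H}(s\sigma)\big).$$

By (H) every factor is nonnegative. So $\Phi\ge0$, and (1) holds at $s$ exactly when $\Phi(s)=0$.

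Let $p,q$ be the classical states and $\rho,\tau$ the density matrices of $\mathcal H,\mathcal M$ after $s$. There are Hermitian matrices, depending only on their subscripts, such that

$$L_{\mathcal H}(s)-L_{\mathcal H}(s\sigma)=\operatorname{tr}(A_{p\sigma}\rho),\quad L_{\mathcal H}(s\sigma)=\operatorname{tr}(A'_{p\sigma}\rho),\quad L_{\mathcal M}(s\sigma)=\operatorname{tr}(A''_{q\sigma}\tau).$$

Therefore

$$\Phi(s)=\sum_{\sigma\in\Sigma_{uc}}\Big(\operatorname{tr}\big[(A_{p\sigma}\otimes A''_{q\sigma})(\rho\otimes\tau)\big]-\operatorname{tr}\big[(A_{p\sigma}\otimes A'_{p\sigma})(\rho\otimes\rho)\big]\Big). \tag{6}$$

*Length.* The second trace does not involve $q$. So $\Phi(s)$ is a fixed linear function of

$$Y(s)=\big(|p\rangle\otimes|q\rangle\otimes\rho\otimes\tau,\ \ |p\rangle\otimes\rho\otimes\rho\big),$$

which lies in a real space of dimension $B$. Each event acts linearly on $Y$. As in the usual equivalence test [15], the spaces $\operatorname{span}\{Y(s):|s|\le j\}$ grow strictly until they become constant. They are constant from $j=B-1$ on, which proves the first assertion.

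*Algorithm.* We use $\Phi\ge0$ to keep a single vector at each pair of classical states, instead of a basis. Take the reachable part of the product of the two transition graphs, with labels $U\oplus U'$. Choose its initial vertex as the root of its component. Put

$$X(s)=(\rho\otimes\tau,\ \rho\otimes\rho).$$

This vector lies in a real space of dimension $D=n_{\mathcal H}^2(n_{\mathcal M}^2+n_{\mathcal H}^2)\le2n^4$. A matrix $U\oplus U'$ acts on that space by conjugating the two components by $U\otimes U'$ and $U\otimes U$.

For a vertex $z$, let $O_z$ be the closure of $\{X(s):s\text{ leads to }z\}$. Let $\ell_z$ be the linear functional given by (6). Then $\ell_z\ge0$ on $O_z$, and (1) holds if and only if every $\ell_z$ vanishes on $O_z$.

> **Algorithm 1.** Treat the components $C$ in topological order, with the notation of Section 2.2.
>
> 1. If $C$ is the initial component, set $y=X(\epsilon)$. Otherwise set $y=\sum a_{z}^{-1}U_e\cdot x_{z'}$, summed over the edges $e:z'\to z$ entering $C$.
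> 2. Let $T$ be the operator $x\mapsto x+\sum g_e\cdot x$, summed over the edges inside $C$. Compute $x_C=T^{D-1}y$ by applying $T$ repeatedly.
> 3. For each $z\in C$ set $x_z=a_z\cdot x_C$.
>
> Answer that (1) holds if and only if $\ell_z(x_z)=0$ for all $z$.

Call a vector *full* for a set $\Omega$ if it is a linear combination, with strictly positive coefficients, of finitely many elements of $\Omega$ that span $\operatorname{span}\Omega$. Suppose that $x_z$ is full for $O_z$. Since $\ell_z\ge0$ on $O_z$, we then have $\ell_z(x_z)=0$ exactly when $\ell_z$ vanishes on $O_z$. So it suffices to prove fullness, and we do so by induction over the components.

Let $\Omega=\{X(\epsilon)\}$ for the initial component. Otherwise let $\Omega=\bigcup a_z^{-1}U_e\cdot O_{z'}$, over the entering edges. Lemma 1 gives $O_z=a_zG_C\cdot\Omega$ for $z\in C$. By induction $y$ is full for $\Omega$; let $\Omega_0$ be the finite subset involved.

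The vector $x_C$ is a positive combination of all $g_{e_1}\cdots g_{e_l}\cdot w$ with $w\in\Omega_0$ and $0\le l<D$. These vectors lie in $G_C\cdot\Omega$. By the dimension argument above, their span is invariant under every $g_e$. It is then invariant under inverses and limits, and hence under $G_C$. It also contains $\Omega$. So $x_C$ is full for $G_C\cdot\Omega$, and $x_z$ is full for $O_z$.

*Cost.* Applied one tensor factor at a time, one action costs $O(n^5)$ operations. Each of the at most $|\Sigma|k_{\mathcal H}k_{\mathcal M}$ edges accounts for $O(D)$ actions. Computing the $a_z$, $g_e$ and $\ell_z(x_z)$ costs less.

No division occurs, since inverses are adjoints. Every number computed is a polynomial in the input entries and their conjugates. Its degree is polynomially bounded, and the absolute values of its integer coefficients have at most exponential sum. For rational inputs it therefore has polynomial bit size. ∎

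**Theorem 5.** *There is an absolute constant $c_0>0$ with the following property. For all $k_{\mathcal H},k_{\mathcal M}\ge6$ and $n_{\mathcal H},n_{\mathcal M}\ge8$, there are 1QFAC of these sizes over three events that satisfy (H) and violate (1), but satisfy (1) for all $|s|<c_0B$.*

**Proof.** We first build a clock of any period $p\le b^2$ in dimension $2b$. Take an orthonormal basis $e_x,f_y$ with $0\le x,y<b$. Let $\xi$ be the uniform unit vector and $\omega=e^{2\pi\mathrm i/p}$. Put

$$Ue_x=\omega^{-x}e_x,\qquad Uf_y=\omega^{by}f_y,\qquad A=\frac1b\sum_{x+by<p}\big(e_xf_y^\dagger+f_ye_x^\dagger\big).$$

Then $-I\le A\le I$, and

$$\langle U^j\xi,AU^j\xi\rangle=\frac1{b^2}\operatorname{Re}\sum_{h=0}^{p-1}\omega^{hj}=\frac p{b^2}\,[p\mid j],$$

where the bracket is $1$ if $p$ divides $j$ and $0$ otherwise. Applying $U$ once per turn of a classical cycle of length $k$ lengthens the period to $kp$.

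After doubling the dimension, any matrix $0\le\Pi\le I$ may serve as a measurement. Indeed, we use the states $\psi\oplus0$ and the projector

$$\begin{pmatrix}\Pi&\sqrt{\Pi-\Pi^2}\\ \sqrt{\Pi-\Pi^2}&I-\Pi\end{pmatrix}.$$

Let $\Sigma=\{a,c,u\}$ and $\Sigma_{uc}=\{u\}$. In the two constructions below, both automata have value $1$ on $a^*$ and value $0$ outside $a^*\{\epsilon,c,cu\}$. For $s=a^{t-1}c$ we set $L_{\mathcal M}(s)=1$. The remaining values are as follows, with constants $\alpha,\beta>0$.

| | $L_{\mathcal H}(s)$ | $L_{\mathcal H}(su)$ | $L_{\mathcal M}(su)$ |
|---|---|---|---|
| I | $\frac12+\alpha[kp\mid t]$ | $\frac12$ | $\frac12+\beta[k'p'\mid t]$ |
| II | $\frac12+\alpha[kp\mid t]-\beta[kp'\mid t]$ | $\frac12-\beta[kp'\mid t]$ | $\frac12$ |

In I, each automaton has one clock. For its nonconstant entry it measures $\frac12(I+A)$ if its cycle length divides $t$, and $\frac12I$ otherwise. In II, $\mathcal H$ runs the normalized direct sum of two clocks. If $k\mid t$, it measures $\frac12(I+A\oplus(-A'))$ after $s$ and $\frac12(I+0\oplus(-A'))$ after $su$. Otherwise it measures $\frac12I$. Each automaton needs at most five classical states besides its cycle, and dimension at most $8b$. We pad with unused states.

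Both constructions satisfy (H). The violations of (1) are exactly the strings $a^{t-1}c$ for which both brackets equal $1$.

Let $k\le k_{\mathcal H}-5$ and $p\le\lfloor n_{\mathcal H}/8\rfloor^2$ be the largest possible powers of $2$. Let $k'\le k_{\mathcal M}-5$ and $p'$ be the largest possible powers of $3$, where $p'\le\lfloor n_{\mathcal M}/8\rfloor^2$ in I and $p'\le\lfloor n_{\mathcal H}/8\rfloor^2$ in II. The shortest violation has length

$$kk'pp'=\Omega(k_{\mathcal H}k_{\mathcal M}n_{\mathcal H}^2n_{\mathcal M}^2)\ \text{ in I},\qquad kpp'=\Omega(k_{\mathcal H}n_{\mathcal H}^4)\ \text{ in II}.$$

The larger of the two is $\Omega(B)$. ∎

**Remark 2.** The statement of the decision theorem in [1] omits the numbers of classical states, although its proof keeps them. Theorem 5 shows that a length bound must contain them. Our comparisons refer to the bounds derived in that proof.

### 5.3 Hardness and undecidability

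Unless $\mathrm P=\mathrm{NP}$, the polynomial-time test extends neither to general specifications nor to partial observation.

**Theorem 6.** *Consider one supervisor, rational automata with at most two quantum basis states, a prefix-closed plant, and $F\le L_{\mathcal M}$. Deciding whether $F$ is achievable is*

*(a) $\Pi_2^p$-hard under full observation, when $\mathcal K$ is given by a 1QFAC;*

*(b) coNP-hard under partial observation, even when $F$ is given by a 1QFAC.*

**Proof.** Deciding $\forall x\,\exists y\,\phi(x,y)$ for a 3-CNF formula $\phi$ is $\Pi_2^p$-complete [17]. Replace each clause by the equation $\lambda_1+\lambda_2+\lambda_3+y'+y''=3$. Here the $\lambda_j$ are its literals and $y',y''$ are new existential bits. We obtain affine equations $c_1(w)=\dots=c_h(w)=0$ with bounded integer coefficients, where $w=xy\in\{0,1\}^{l_1+l_2}$ and $l_2\ge1$.

Let $\varpi_j$ be a Gaussian prime dividing the $j$th prime congruent to $1$ modulo $4$. These primes are $O(h\log h)$, so the $\varpi_j$ can be found in polynomial time. Put

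$$z(w)=\prod_j(\varpi_j/\overline{\varpi_j})^{c_j(w)},\qquad f(w)=(\operatorname{Re}z(w))^2 .$$

We have $|z(w)|=1$. By unique factorization in $\mathbb Z[\mathrm i]$, $f(w)=1$ exactly when $w$ solves all the equations.

Identify $\mathbb C$ with $\mathbb R^2$. A one-qubit 1QFAC of polynomial size computes $f$. It starts at $z(0\cdots0)$, counts positions classically, and applies the appropriate rational rotation on each letter $1$.

(a) Let $\Sigma=\{0,1,u\}$ and $\Sigma_{uc}=\{u\}$. Let $L_{\mathcal M}$ be the indicator of the prefixes of $\{0,1\}^{l_1}u\{0,1\}^{l_2}$. For binary $x,y$ of lengths $l_1,l_2$ put $\mathcal K(x)=1$ and $\mathcal K(xuy)=f(xy)$. Put $\mathcal K=0$ elsewhere. Condition (1) says precisely that $\max_yf(xy)=1$ for every $x$.

(b) Take $l_1=0$. Let $N$ be the product of the denominators in the initial vector and the rotations. Then $Nz(y)\in\mathbb Z[\mathrm i]$, so every non-solution has $f(y)\le1-N^{-2}$. The number

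$$\lambda=\Big(\frac{4N^2-1}{4N^2+1}\Big)^2$$

lies strictly between $1-N^{-2}$ and $1$. It is the squared cosine of a rational rotation.

Let $\Sigma=\{0,1,c\}$, with only $c$ controllable and only $c$ observable. Put $F=L_{\mathcal M}=1$ on binary strings of length at most $l_2$. Put $F(yc)=L_{\mathcal M}(yc)=f(y)$ for binary $y$ of length $l_2$. Put $F(c)=\lambda$ and $L_{\mathcal M}(c)=1$. Both languages vanish elsewhere.

A supervisor achieves $F$ exactly when $\mathcal S_1(\epsilon)(c)=\lambda$ and $\lambda\ge f(y)$ for all $y$. So one exists exactly when $\phi$ is unsatisfiable. ∎

Next we show that both assumptions of Theorem 3 are needed, although by Theorem 2 the equation $\eta=0$ is decidable without them.

**Theorem 7.** *For one supervisor and rational automata with at most eight quantum basis states, the following are undecidable, even under (H):*

*(a) whether $\eta\le1/2$, when there are no controllable events and $L_{\mathcal M}$ need not be prefix-closed;*

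*(b) whether $\eta\le1/4$, when $L_{\mathcal M}\equiv1$ and the only controllable event is unobservable.*

**Proof.** It is undecidable whether a two-counter machine halts from zero counters [18]. Its instructions are increments, and tests that branch on zero and otherwise decrement.

Put $h(\kappa)=\sin^2\kappa\theta$. Then $h(0)=0$, $h(\kappa)>0$ for $\kappa\ge1$, and $\inf_{\kappa\ge1}h(\kappa)=0$. We store integers $\kappa_0,\kappa_1,\kappa_2$, together with $\kappa_3=0$, in the unit vector

$$\tfrac12\bigoplus_{j=0}^3(\cos\kappa_j\theta,\ \sin\kappa_j\theta).$$

Increments and decrements are rational rotations. Projecting on whole blocks gives the probabilities $1/4$ and $3/4$. For $j=1,2$, project on the sine coordinate of block $j$, the cosine coordinate of block $0$, and all of block $3$. This gives the *plus measurement*, and exchanging sine and cosine gives the *minus measurement*. Their acceptance probabilities are

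$$\tfrac12\pm\tfrac14\big(h(\kappa_j)-h(\kappa_0)\big).$$

Define a 1QFAC $\mathcal A$ over $\{a,b\}$, starting with all $\kappa_j=0$. On an initial segment $a^{t-1}b$ it raises $\kappa_0$ to $t\ge1$. Then it follows the program.

- At an increment of $\kappa_j$, either letter performs the increment and selects the plus measurement.
- At a test of $\kappa_j$, the letter $a$ takes the zero branch and selects the minus measurement.
- At a test of $\kappa_j$, the letter $b$ selects the plus measurement. The next letter decrements $\kappa_j$ and takes the other branch.

In all other cases the acceptance probability is $3/4$. Thus $g=L_{\mathcal A}$ takes values in $[1/4,3/4]$. Let $\mathit{Halt}$ be the set of words along which the classical state has reached the halting instruction. It is regular, closed under extension, and does not contain $\epsilon$.

*Claim.* The machine halts if and only if some $w\in\mathit{Halt}$ has $\min_{p\preceq w}g(p)>1/2$.

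Suppose that such a $w$ exists. After the initial segment, the following invariant holds for $j=1,2$:

$$\kappa_j\ge0,\qquad h(\kappa)>h(\kappa_0)\ \text{ for all }1\le\kappa\le\kappa_j .$$

An increment preserves the invariant because its plus measurement exceeds $1/2$. Under the invariant, the minus measurement exceeds $1/2$ exactly when $\kappa_j=0$, and the plus measurement does so exactly when $\kappa_j>0$. So every branch taken is correct, and decrements preserve the invariant too. Hence the machine halts.

Conversely, suppose that the machine halts with counters never above $K\ge1$. Choose $\kappa_0\ge1$ with $h(\kappa_0)<\min_{1\le\kappa\le K}h(\kappa)$, and follow the true run. All probabilities then exceed $1/2$. This proves the claim.

(a) Let $L_{\mathcal M}=g$, except that $L_{\mathcal M}(\epsilon)=1$. Let $F(\epsilon)=1$, $F=0$ on $\mathit{Halt}$, and $F=1/4$ elsewhere. Then (H) holds, and (4) gives $\eta=\sup_s(\Lambda(s)-F(s))$. Outside $\mathit{Halt}$ this difference is at most $1/2$. By the claim, $\eta>1/2$ exactly when the machine halts.

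(b) Add a controllable unobservable event $c$, and let $a,b$ be observable and uncontrollable. For $w=x_1\cdots x_l\in\{a,b\}^*$ write $\hat w=cx_1c\cdots x_lc$. Put $F(w)=1$ and $F(wc)=g(w)$ for $w\in\{a,b\}^*$. Put $F=0$ on the strings that have a prefix $\hat w$ with $w\in\mathit{Halt}$. Put $F=1/4$ elsewhere.

This language is prefix-closed and is generated with the same quantum register. Since $g\ge1/4$, we have $\mathcal S_1^*(w)(c)=g(w)$. Hence $E(\hat w)=\min_{p\preceq w}g(p)$.

Consider the terms of the second supremum in (4). A string without $c$ contributes $0$. A string containing $c$ has $E\le3/4$, so it contributes at most $1/4$ unless $F$ vanishes on it. A string extending $\hat w$ with $w\in\mathit{Halt}$ contributes at most $E(\hat w)/2$, with equality at $\hat w$. By the claim, $\eta>1/4$ exactly when the machine halts. ∎

## 6 Concluding Remarks

We have strengthened the supervisory control theorem of [1] and its decision procedure in three ways. (1) For 1QFAC with algebraic entries, the existence of supervisors is decidable without an automaton for the prefix closure, also under partial observation and with several supervisors combined by minimum. (2) The existence criterion is the zero case of a formula for the least error. This error is computable when the plant is prefix-closed and supervisors observe what they control, and neither assumption can be dropped. (3) Under the hypotheses of the original algorithm, the arithmetic cost of the test is linear in the product of the numbers of classical states, and our bound on test strings is optimal up to a constant.

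Several questions are not settled here. We have not matched the lower bound of Theorem 6 with an upper bound for Theorem 2. We do not claim that the exponent $9$ in Theorem 4 is optimal. Finally, Theorem 7 excludes exact comparison with a threshold, but leaves open whether $\eta$ can be approximated to any given accuracy without the assumptions of Theorem 3.
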